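# The Approximation Threshold for Unbiased Design and Estimation with General Assignment Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao and Zhang (2025) showed that the best covariate-balancing design for the Horvitz–Thompson estimator is NP-hard to approximate. We study the problem in which the estimator is chosen together with the design. The risk of an experiment is the worst-case ratio of its mean-squared error to a ridge loss whose coefficient vector is shared by the two arms. For the Horvitz–Thompson estimator, this is the distributional discrepancy objective up to scaling.

Let $\kappa(p)=2\pi p(1-p)e^{t_p^2}$, where $t_p$ is the upper $p$-quantile of the standard normal law, so that $\kappa(1/2)=\pi/2$. We prove two main results. First, for all covariates and all assignment probabilities $p_i$, an explicit unbiased experiment with Gaussian weights has risk within a factor $\max_i\kappa(p_i)$ of every unbiased experiment with those probabilities. The competitor may be adaptive and nonlinear. Second, for every rational common probability $p$, it is NP-hard to approximate the optimal risk within any constant below $\kappa(p)$ when the ridge parameter is part of the input.

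## 1 INTRODUCTION

A randomized controlled trial (RCT) is specified by a design, which assigns units to treatment or control, and by an estimator of the average treatment effect (ATE). A good design balances the observed covariates and stays robust to whatever they fail to explain.

Harshaw et al. (2024) fixed the Horvitz–Thompson (HT) estimator and expressed this trade-off as the *distributional discrepancy minimization* (DDM) problem. Their Gram–Schmidt Walk (GSW) design meets a bound that is the same for all normalized covariates. Rao and Zhang (2025) improved the bound for unequal assignment probabilities with a Multiplicative Weights Update (MWU) design.

An experimenter, however, has one covariate matrix and wants the best experiment for that matrix. Rao and Zhang proved that such *instance-optimality* is intractable for DDM: it is NP-hard to tell optimum zero from optimum at least a constant. No multiplicative guarantee is therefore possible unless P = NP.

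We show that a constant factor becomes attainable once the estimator may be chosen as well, even though the benchmark then becomes stronger. We also determine the best constant.

### 1.1 Our Contributions

We measure risk against a ridge loss that uses one coefficient vector for both arms (Section 3). All competitors must respect the prescribed assignment probabilities.

First, we give an unbiased experiment whose risk on every instance is within a factor $\kappa=\max_i\kappa(p_i)$ of the best unbiased experiment. It draws a Gaussian vector, thresholds it to obtain the assignment, and keeps the vector as the weights of the estimator. The factor does not depend on the number of units, the covariates, or the design parameter. In contrast, fixing the HT estimator, or fixing the Bernoulli design and optimizing over unbiased estimators, can lose a factor linear in the number of units.

Second, we prove that $\kappa(p)$ is the exact approximation threshold at every rational common probability $p$, unless P = NP. Here the design parameter is part of the input. The threshold grows like $1/(2p\ln(1/p))$ as $p\to0$, so unequal allocation makes the problem provably harder to approximate.

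Third, we extend the guarantee in two ways. We determine the optimal risk among all experiments, biased or not, within a factor $8(\kappa+4)$. We also show that Gaussian experiments are within $\kappa$ of the best unbiased experiment under a general family of Bayesian and minimax criteria.

### 1.2 Related Work

**Distributional Discrepancy and the Design of RCTs.** Minimax designs for a fixed estimator were studied by Kallus (2018), Harshaw et al. (2024), and Rao and Zhang (2025). The hardness of DDM first appeared in Zhang (2022). Cytrynbaum (2026) studies the limits of balance beyond low dimension. Guo et al. (2025) and Thiyageswaran et al. (2026) obtain designs by rounding Gaussian vectors. Our guarantee depends on also using the Gaussian vector for estimation.

**Optimizing the Estimator.** The closest approximation result is that of Bhat et al. (2020). They approximate the precision of least squares within $2/\pi$ in a linear model with independent noise and a constant effect. Doudchenko et al. (2021) and Lu et al. (2022) optimize one assignment together with its weights, and Lu et al. read the assignment from the signs of the weights. These formulations do not require unbiasedness for arbitrary potential outcomes at prescribed probabilities.

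For a fixed design, Wu and Gagnon-Bartsch (2018) give unbiased leave-one-out adjustments, and Chen et al. (2020) approximate the best semilinear estimator within $\pi/2$. Joint minimax design and estimation has been studied for bounded outcomes (Sudijono et al., 2026; Hull, 2026) and for networks (Kandiros et al., 2026).

**Hardness of Approximation.** The constant $\pi/2$ is familiar from positive semidefinite quadratic maximization (Nesterov, 1998). Briët et al. (2017) proved it optimal there, building on Guruswami et al. (2016) and the smooth Label Cover of Khot (2002). Our Lemma B.2 adapts their decoding argument.

Their reduction supplies one good solution, whereas an operator-norm objective needs a distribution of good solutions with known covariance. We obtain one by randomizing the witness. This idea comes from zero-knowledge proofs (Kilian, 1988) and was used for inapproximability by Feige and Kilian (1998).

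**Roadmap.** Sections 2 and 3 give the notation and the problem. Section 4 states the results, and Section 5 presents the algorithm. The proofs are in the Supplementary Materials.

## 2 NOTATIONS

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the Loewner order, and $\circ$ for the entrywise product. For matrices, $\langle A,B\rangle=\operatorname{tr}(AB^\top)$. A uniform average over a finite set is written $\operatorname{avg}$.

Let $g$ be standard normal. For $q\in(0,1)$, define $t_q$ by $\Pr(g>t_q)=q$, and put
$$G(q)=\mathbb E[g\,1\{g>t_q\}]=\frac{e^{-t_q^2/2}}{\sqrt{2\pi}},\qquad \kappa(q)=\frac{q(1-q)}{G(q)^2}.$$
Set $G(0)=G(1)=0$. The function $G$ is concave, since $G'(q)=t_q$ is decreasing.

| $q$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ | $1/100$ |
|---|---|---|---|---|---|
| $\kappa(q)$ | 1.57 | 1.68 | 1.86 | 2.92 | 13.9 |

## 3 PROBLEM SETUP

Unit $i\in[n]$ has fixed potential outcomes $a_i$ and $b_i$, and covariates $x_i\in\mathbb R^d$, which form row $i$ of $X$. Its assignment is $z_i\in\{0,1\}$, and we observe $Y_i=z_ia_i+(1-z_i)b_i$. The ATE is $\tau=\frac1n\sum_i(a_i-b_i)$. We are given probabilities $p_i\in(0,1)$ and write $\nu_i=p_i(1-p_i)$.

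An *experiment* $\mathcal E$ draws a random seed and assigns the units one at a time. The next unit and its arm may be any measurable function of the seed and the outcomes seen so far. At the end it outputs a measurable estimate $\hat\tau$. The experiment is *feasible* if $\Pr(z_i=1)=p_i$ for all $i$ and all $(a,b)\in\mathbb R^{2n}$. All experiments in this paper are feasible. An experiment is *unbiased* if $\mathbb E\hat\tau=\tau$ for all $(a,b)$.

A *linear experiment* draws a pair $(z,w)\in\{0,1\}^n\times\mathbb R^n$ before seeing any outcome and outputs
$$\hat\tau=\frac1n\sum_i w_iY_i .$$
It is unbiased exactly when $\mathbb E w_i=0$ and $\mathbb E[w_iz_i]=1$ for all $i$. The HT estimator is the case $w_i=(z_i-p_i)/\nu_i$.

### 3.1 Distributional Discrepancy with a Free Estimator

For a design parameter $\phi\in(0,1)$, define
$$B=\begin{pmatrix}\sqrt\phi\, I\\ \sqrt{1-\phi}\,X^\top\end{pmatrix},\qquad K=B^\top B=\phi I+(1-\phi)XX^\top .$$
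The DDM problem is to minimize $\|\operatorname{Cov}(Bz)\|$ over feasible designs. To compare different estimators, we charge each unit the larger of its two squared residuals:
$$\operatorname{res}(a,b;y)^2=\sum_i\max\{(a_i-y_i)^2,(b_i-y_i)^2\},$$
$$L(a,b)=\min_{\beta\in\mathbb R^d}\left\{\frac{\operatorname{res}(a,b;X\beta)^2}{\phi}+\frac{\|\beta\|^2}{1-\phi}\right\}.$$
The function $\sqrt L$ is a norm. The least-norm solution of $B^\top\theta=y$ shows that $L(y,y)=y^\top K^{-1}y$. The triangle inequality then gives, for every $y$,
$$\sqrt{L(a,b)}\le\sqrt{y^\top K^{-1}y}+\operatorname{res}(a,b;y)/\sqrt\phi. \tag{1}$$

**Problem 3.1.** Given $X$, $\phi$, and $p_1,\dots,p_n$, find an unbiased experiment minimizing
$$R(\mathcal E)=\sup_{(a,b)\ne0}\frac{n^2\,\mathbb E(\hat\tau-\tau)^2}{L(a,b)}.$$
We denote the infimum by $\mathrm{OPT}$.

DDM is the restriction of this problem to one estimator.

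**Proposition 3.2.** A non-adaptive design with HT weights $w$ has $R=\|\operatorname{Cov}(Bw)\|$. If all $p_i=p$, then $R=\|\operatorname{Cov}(Bz)\|/(p(1-p))^2$.

The loss $L$ counts treatment effects as unexplained variation. Some charge for effects is needed if any other linear estimator is to be considered. Indeed, suppose the outcomes $a=p_ie_i$, $b=-(1-p_i)e_i$ had loss zero. Finite risk would force $w_i(z_i-1+p_i)=1$ almost surely, which defines the HT weight.

### 3.2 Sub-Optimality of Fixing the Estimator or the Design

**Proposition 3.3.** For every even $n$, there is an instance with all $\|x_i\|\le1$ and all $p_i=1/2$ on which:

1. $\mathrm{OPT}\le5\pi/n$;
2. every non-adaptive design with the HT estimator has $R\ge2/5$;
3. the Bernoulli design with any unbiased estimator has $R\ge1$.

The second item covers GSW, MWU, and the exact DDM optimum. The third covers every unbiased regression adjustment of a Bernoulli trial.

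## 4 OUR RESULTS

Let $H=X(X^\top X+\frac{\phi}{1-\phi}I)^{-1}X^\top$ be the ridge hat matrix, so that $K^{-1}=(I-H)/\phi$. Define
$$\lambda_i=\frac1{\nu_i(K^{-1})_{ii}}=\frac{\phi}{\nu_i(1-H_{ii})},\qquad \lambda^*=\max_i\lambda_i,\qquad \kappa=\max_i\kappa(p_i).$$
We show that $\mathrm{OPT}$ always lies between $\lambda^*$ and $\kappa\lambda^*$, and that it is NP-hard to decide which end it is near.

### 4.1 Hardness Results

**Theorem 4.1.** Fix a rational $p\in(0,1)$ and $\epsilon>0$, and let all $p_i=p$. Given a rational $\phi\in(0,1)$ and a rational $X$ with all $\|x_i\|\le1$, it is NP-hard to distinguish the following cases:

1. Some non-adaptive design with the HT estimator has $R\le(1+\epsilon)\lambda^*$.
2. Every unbiased experiment has $R\ge(\kappa(p)-\epsilon)\lambda^*$.

Hence it is NP-hard to approximate $\mathrm{OPT}$ within any constant below $\kappa(p)$. Moreover, unless NP = RP, no expected polynomial-time algorithm samples, on every such instance, the pair $(z,w)$ of an unbiased linear experiment with $R\le(\kappa(p)-\epsilon)\mathrm{OPT}$.

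The reduction maps a graph to a correlation matrix $C$ without finding a coloring. If the graph is 3-colorable, then $C$ is the correlation matrix of a feasible design. If it is far from 3-colorable, every vector in the range of $C$ has nearly Gaussian entries within blocks, in an average sense. Such weights correlate with a binary assignment no better than a Gaussian does with its own threshold. We then choose $X$ so that $K^{-1}$ is nearly proportional to $C$.

### 4.2 An Efficient Gaussian Experiment

Algorithm 1 below takes a covariance matrix $\Sigma$ and defines a linear experiment $\mathrm{Gauss}(\Sigma)$.

**Theorem 4.2.** For all $X$, $\phi\in(0,1)$, and $p_1,\dots,p_n\in(0,1)$, the experiment $\mathcal E=\mathrm{Gauss}(\kappa\lambda^*K^{-1})$ is unbiased and satisfies
$$\lambda^*\le\mathrm{OPT}\le R(\mathcal E)=\kappa\lambda^* .$$
It uses $O(nd\min\{n,d\})$ real arithmetic operations, given normal samples and the quantiles $t_{p_i}$.

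The covariates need not be normalized. By Proposition 3.2, on each instance the risk is at most $\kappa$ times that of the intractable DDM optimum. In particular, it is at most $\kappa$ times the actual risk of GSW. Rao and Zhang suggested a comparison with GSW's actual value as future work for MWU. Theorem 4.2 gives one for a different experiment.

**Estimating the ATE.** Written out, the guarantee is that for all potential outcomes,
$$\operatorname{Var}(\hat\tau)\le\frac{\kappa}{n^2\min_i\nu_i(1-H_{ii})}\ \min_\beta\left\{\operatorname{res}(a,b;X\beta)^2+\frac{\phi}{1-\phi}\|\beta\|^2\right\}.$$
If the least-squares leverages are below one, the ridge penalty can be sent to zero while the leading factor stays bounded. Under the sharp null $a=b$, the statistic $n\hat\tau$ is exactly $N(0,Y^\top\Sigma Y)$, which gives an exact test.

Allowing bias lets the experimenter give up on a few units of high leverage. Sort the $\lambda_i$ as $\lambda_{(1)}\ge\dots\ge\lambda_{(n)}$, and let
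$$\Lambda=\max_{k\in[n]}\min\{\lambda_{(k)},\phi k\}.$$

**Theorem 4.3.** Every experiment, biased or not, has $R\ge\Lambda/8$. The experiment $\mathrm{Gauss}(\kappa\Lambda K^{-1})$ has $R\le(\kappa+4)\Lambda$.

The factor $\kappa$ is not tied to the ridge loss. Let $\mathcal M$ be a nonempty compact convex set of $n\times n$ positive semidefinite matrices, and let $r>0$. Let $R_{\mathcal M,r}(\mathcal E)$ be the supremum of $n^2\mathbb E(\hat\tau-\tau)^2$ over random triples $(a,b,y)$, independent of the seed, with
$$\mathbb E\,yy^\top\in\mathcal M,\qquad \mathbb E\operatorname{res}(a,b;y)^2\le r^2.$$
For example, a singleton $\mathcal M$ specifies a kernel for the baseline outcomes, and $r$ bounds the effects and the misspecification.

Let $\mathcal M_r$ be the set of matrices $\mathbb E(y+\delta)(y+\delta)^\top$ with $\mathbb E\,yy^\top\in\mathcal M$ and $\mathbb E\|\delta\|^2\le r^2$. Define the convex function $F_r(\Sigma)=\max_{M\in\mathcal M_r}\langle M,\Sigma\rangle$.

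**Theorem 4.4.** Let $\Sigma^*$ minimize $F_r$ over $\mathcal C=\{\Sigma\succeq0:\Sigma_{ii}\ge1/\nu_i\text{ for all }i\}$. Every unbiased experiment has $R_{\mathcal M,r}\ge F_r(\Sigma^*)$. The experiment $\mathrm{Gauss}(\kappa\Sigma^*)$ is unbiased and has $R_{\mathcal M,r}\le\kappa F_r(\Sigma^*)$.

## 5 OUR ALGORITHM

A Gaussian vector can have any covariance matrix. Rounding it to two values can add variance in directions where it had almost none, which rules out a multiplicative guarantee. But only the assignment has to be binary. Unbiasedness asks just that each weight have mean zero and covariance one with its own assignment.

> **Algorithm 1:** $\mathrm{Gauss}(\Sigma)$, for $\Sigma\succeq0$ with $\sigma_i=\sqrt{\Sigma_{ii}}>0$
>
> 1. Draw $w\sim N(0,\Sigma)$.
> 2. Set $\rho_i=\min\{1,\,1/(\sigma_iG(p_i))\}$ for each $i$.
> 3. Independently for each $i$: with probability $\rho_i$ set $z_i=1\{w_i>\sigma_it_{p_i}\}$, and otherwise draw $z_i\sim\mathrm{Bernoulli}(p_i)$.
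> 4. Observe $Y$ and return $\hat\tau=\frac1n\sum_iw_iY_i$.

If $a=b=y$, the variance of $n\hat\tau$ is $y^\top\Sigma y$. Otherwise $Y$ depends on $w$, and the estimate is a nonlinear function of $w$. The next theorem shows that this costs no more than a perturbation of the same size applied to both arms.

**Theorem 5.1.** The experiment $\mathrm{Gauss}(\Sigma)$ is feasible, with $\mathbb E w_i=0$ and $\mathbb E[w_iz_i]=\min\{1,\sigma_iG(p_i)\}$. In particular, it is unbiased if $\Sigma_{ii}\ge\kappa/\nu_i$ for all $i$. For all $a,b,y\in\mathbb R^n$,
$$n^2\operatorname{Var}(\hat\tau)\le\max_{\|\delta\|\le\operatorname{res}(a,b;y)}(y+\delta)^\top\Sigma(y+\delta). \tag{2}$$

## 6 CONCLUDING REMARKS

When the estimator is chosen with the design, instance-optimal unbiased experiments can be approximated within $\kappa(p)$. For rational $p$, no better constant is possible unless P = NP.

The results have three limitations. First, the loss uses one coefficient vector for both arms, and we do not treat arm-specific coefficients. Second, our design fixes the assignment probabilities but not the group sizes.

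Third, our experiment pays the factor $\kappa$ even on easy instances, while our hard instances have small $\phi$ and many covariates. For normalized covariates and $p=1/2$, GSW has $R\le4$ and $\lambda^*\ge4\phi$. Its ratio $1/\phi$ is therefore the better one when $\phi>2/\pi$. The threshold as a joint function of $p$ and $\phi$ remains open.

# Supplementary Materials

## A Linearization and the Proofs for Section 3

Write $u=(a,b)$ and $\ell=(\mathbf 1,-\mathbf 1)$, so that $n\tau=\ell^\top u$. For $u\sim N(0,\Gamma)$ independent of the seed, let $\operatorname{err}_\Gamma(\mathcal E)=n^2\mathbb E(\hat\tau-\tau)^2$. For a linear experiment, put $W=(w\circ z,\ w\circ(\mathbf 1-z))$. Then
$$\operatorname{err}_\Gamma=\mathbb E\,(W-\ell)^\top\Gamma(W-\ell),$$
and the experiment is unbiased exactly when $\mathbb EW=\ell$.

It is classical that adaptivity and nonlinearity do not help under a Gaussian prior (Traub et al., 1988). We need a version that preserves unbiasedness and the assignment probabilities.

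**Lemma A.1.** Let $\Gamma\succ0$ and $\operatorname{err}_\Gamma(\mathcal E)<\infty$. There is a linear experiment $\mathcal E'$ with $\operatorname{err}_\Gamma(\mathcal E')\le\operatorname{err}_\Gamma(\mathcal E)$. If $\mathcal E$ is unbiased, so is $\mathcal E'$. If $\mathcal E$ is non-adaptive, $\mathcal E'$ has the same design.

*Proof.* Run $\mathcal E$ on a simulated $u\sim N(0,\Gamma)$. It reveals coordinates $j_1,\dots,j_n$ of $u$. Afterwards reveal the others, $j_{n+1},\dots,j_{2n}$, in increasing order. Let $\mathcal F_t$ be generated by the seed and the first $t$ revealed values.

Apply Gram–Schmidt to $e_{j_1},\dots,e_{j_{2n}}$ in the inner product $x^\top\Gamma x'$, obtaining $q_1,\dots,q_{2n}$. Each $q_t$ is $\mathcal F_{t-1}$-measurable and takes finitely many values. Let $\xi_t=q_t^\top u$.

Whether a given sequence $j_1,\dots,j_t$ is selected depends only on the seed and $u_{j_1},\dots,u_{j_{t-1}}$. For that sequence, $\xi_t$ is standard normal and independent of these variables. Hence $\xi_t$ is standard normal conditionally on $\mathcal F_{t-1}$. Since $\sum_tq_tq_t^\top=\Gamma^{-1}$, we have
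$$u=\sum_t\xi_t\Gamma q_t,\qquad \mathbb E[u\xi_t\mid\mathcal F_{t-1}]=\Gamma q_t.$$

Put $c_t=\mathbb E[n\hat\tau\,\xi_t\mid\mathcal F_{t-1}]$ and $W=\sum_tc_tq_t$. Since $c_t=0$ for $t>n$, the vector $W$ is supported on the coordinates that $\mathcal E$ observed. The simulated assignment and $W$ therefore define a feasible linear experiment $\mathcal E'$. It has the same design if $\mathcal E$ is non-adaptive.

Let $Z=n(\hat\tau-\tau)$ and $d_t=\mathbb E[Z\xi_t\mid\mathcal F_{t-1}]=c_t-\ell^\top\Gamma q_t$. Then $W-\ell=\sum_td_tq_t$. The variables $d_t\xi_t$ are orthogonal, and $\mathbb E[Zd_t\xi_t]=\mathbb Ed_t^2=\mathbb E(d_t\xi_t)^2$. Bessel's inequality gives
$$\operatorname{err}_\Gamma(\mathcal E')=\sum_t\mathbb Ed_t^2\le\mathbb EZ^2.$$
If $\mathcal E$ is unbiased, then $0=\mathbb E[Zu]=\sum_t\mathbb E[d_t\Gamma q_t]=\Gamma\,\mathbb E(W-\ell)$. So $\mathbb EW=\ell$. ∎

**Corollary A.2.** Let $R(\mathcal E)<\infty$, $\Gamma\succeq0$, and $\epsilon>0$. There is a linear experiment $\mathcal E'$, with the same two preservation properties, such that
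$$\operatorname{err}_\Gamma(\mathcal E')\le R(\mathcal E)\,\mathbb E_{u\sim N(0,\Gamma)}L(u)+\epsilon .$$

*Proof.* Apply the lemma to $\Gamma+\epsilon'I$ for small $\epsilon'>0$. The error of a linear experiment is monotone in $\Gamma$, and $\mathbb EL$ is continuous in $\Gamma$. ∎

**Proof of Proposition 3.2.** For HT weights, $n(\hat\tau-\tau)=w^\top y$ with $y_i=(1-p_i)a_i+p_ib_i$. Since $y_i$ lies between $a_i$ and $b_i$, we have $L(a,b)\ge L(y,y)$, with equality when $a=b$. Thus
$$R=\sup_{y\ne0}\frac{y^\top\operatorname{Cov}(w)y}{y^\top K^{-1}y}=\|\operatorname{Cov}(Bw)\|.\qquad∎$$

**Proof of Proposition 3.3.** Let $h$ be the unit vector proportional to a vector with $n/2$ ones and $n/2$ twos. Then $h_i^2\ge2/(5n)$ and $\|h\|_1^2=9n/10$. Take $X=I-hh^\top$ and $\phi=n^{-2}$, so that $K=X+\phi hh^\top$.

1. We have $(K^{-1})_{ii}\ge h_i^2/\phi\ge2n/5$, so $\lambda^*\le10/n$. Apply Theorem 4.2.

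2. HT weights lie in $\{\pm2\}^n$, so $w^\top Kw\ge4n-4\|h\|_1^2=2n/5$. By Proposition 3.2, $R\ge\frac1n\mathbb E\,w^\top Kw\ge2/5$.

3. Apply Corollary A.2 with $a=b\sim N(0,M)$, where $M=hh^\top+nX$. Here $\mathbb EL=\operatorname{tr}(K^{-1}M)\le2n^2$ and $\operatorname{tr}M^{-1}\le2$. Under the Bernoulli design, the signs $2z_j-1$ are orthonormal. By unbiasedness, the vector $A_j=\mathbb E[(2z_j-1)w]$ has $j$th entry $2$. Bessel's inequality and Cauchy–Schwarz give
$$\mathbb E\,w^\top Mw\ge\sum_jA_j^\top MA_j\ge\sum_j\frac4{(M^{-1})_{jj}}\ge\frac{4n^2}{\operatorname{tr}M^{-1}}\ge2n^2 .$$
Hence $R\ge1$. ∎

## B NP-hardness Proofs

We use two published theorems.

- **Gap 3-coloring** (Petrank, 1994). For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic. We call the latter graphs *far*.
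- **Parallel repetition** (Raz, 1998). If a two-prover one-round game has value at most $1-\gamma'$, its $r$-fold repetition has value at most $c_0^r$. Here $c_0<1$ depends only on $\gamma'>0$ and the sizes of the answer sets.

### B.1 Label Cover with Known Pairwise Marginals

**The triangles.** Let a simple graph be given, and orient its edges arbitrarily. Create a point $o$, and for each vertex $x$ create a cycle $o,x_1,x_2$. For each edge $xy$, create a torus on the point set $\mathbb Z_3^2$. Identify $(0,0)=o$, $(i,0)=x_i$, and $(0,j)=y_j$ for $i,j\in\{1,2\}$. The other four points are new. The torus has the 18 triangles
$$\{(i,j),(i+1,j),(i+1,j+1)\},\qquad\{(i,j),(i,j+1),(i+1,j+1)\}.$$
Triangles and their sides are sets of points. Different tori share no triangle, and they share only sides of the vertex cycles. Put $\sigma_\Delta=-1$ for the triangle $\{(2,2),(2,0),(0,0)\}$ of each torus, and $\sigma_\Delta=1$ for all others.

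Let $\mathbb Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ be the quaternion group. A *connection* gives each oriented side $st$ a value $g_{st}\in\mathbb Q_8$, with $g_{ts}=g_{st}^{-1}$. It *satisfies* $\Delta=\{r,s,t\}$ if
$$g_{rs}g_{st}g_{tr}=\sigma_\Delta .$$
The order of the points does not matter, because $\sigma_\Delta$ is central and is its own inverse. A *label* of $\Delta$ is one of the 64 satisfying choices of values on its sides. We write $\alpha_e$ for the value of a label $\alpha$ on side $e$, under a fixed orientation of $e$.

Define a matrix indexed by triangle–label pairs:
$$Q_0(\Delta\alpha,\Delta'\alpha')=\begin{cases}1\{\alpha=\alpha'\}/64&\text{if }\Delta=\Delta',\\ 1\{\alpha_e=\alpha'_e\}/512&\text{if }\Delta\ne\Delta'\text{ share the side }e,\\ 1/4096&\text{otherwise.}\end{cases}$$

**Lemma B.1.**

1. If the graph is far, every connection violates at least a $\gamma/18$ fraction of the triangles.
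2. If the graph is 3-colorable, there is a random connection that satisfies all triangles and whose vector of label indicators has second-moment matrix $Q_0$.
3. For every graph, $Q_0$ is the Gram matrix of vectors $\psi_{\Delta\alpha}$ such that $\sum_{\alpha:\alpha_e=g}\psi_{\Delta\alpha}$ depends on $(e,g)$ but not on the triangle $\Delta\supset e$.

*Proof.* (1) Let $h_x=g_{ox_1}g_{x_1x_2}g_{x_2o}$. Color $x$ according to whether $h_x$ is $\pm\mathbf i$, $\pm\mathbf j$, or $\pm\mathbf k$, and arbitrarily if $h_x=\pm1$.

Suppose all triangles of the torus $xy$ are satisfied. Cut the torus along its two cycles into a square. Since the $\sigma_\Delta$ are central, the product around the boundary equals $\prod_\Delta\sigma_\Delta$. That is, $h_xh_yh_x^{-1}h_y^{-1}=-1$, so $x$ and $y$ have different colors. Every monochromatic edge therefore has a violated triangle.

(2) Take a proper coloring $h_x\in\{\mathbf i,\mathbf j,\mathbf k\}$. In the torus $xy$, give the sides from $(i,j)$ to $(i+1,j)$, to $(i,j+1)$, and to $(i+1,j+1)$ the respective values
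$$h_x^{1\{i=2\}},\qquad h_y^{1\{j=2\}},\qquad h_x^{1\{i=2\}}h_y^{1\{j=2\}}.$$
The cycle of $x$ receives $(1,1,h_x)$ in every torus containing it, so this defines a connection. The product around each triangle is $1$, except at the marked triangle, where it is the commutator $-1$.

Now draw independent uniform $c_s\in\mathbb Q_8$ for all points, and replace $g_{st}$ by $c_sg_{st}c_t^{-1}$. All triangles remain satisfied. The values on any forest of sides are independent and uniform, as one sees by removing leaves. Two sides determine the label of a triangle, so each label is uniform.

If two triangles share no side, two sides from each form a forest, and their labels are independent. If they share a side $e$, then $e$ and one more side from each form a forest. Their labels are then independent given the value on $e$. These are the three cases in $Q_0$.

(3) Under a uniform label of $\Delta$, the three side values are uniform and pairwise independent. So the space of functions of the label splits orthogonally as
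$$\mathbb R\oplus\bigoplus_{e\subset\Delta}\mathcal H_e\oplus\mathcal H_\Delta .$$
Here $\mathcal H_e$ consists of the mean-zero functions of the value on $e$, and $\mathcal H_\Delta$ is the remaining orthogonal complement.

Embed all these spaces in $\mathbb R\oplus\bigoplus_e\mathcal H_e\oplus\bigoplus_\Delta\mathcal H_\Delta$, and let $\psi_{\Delta\alpha}$ be the image of the indicator of $\alpha$. Its projection onto $\mathbb R$ is $1/64$. Its projection onto $\mathbb R\oplus\mathcal H_e$ is $\frac18 1\{g_e=\alpha_e\}$. This gives the stated inner products. The sum in (3) is the function $1\{g_e=g\}\in\mathbb R\oplus\mathcal H_e$. ∎

**Repetition.** Fix integers $T\ge r$. Let $V$ be the set of $T$-tuples of triangles. A label of $v\in V$ is a tuple of labels of its triangles. We identify each label set with a fixed set $A$ of size $64^T$.

A random *neighbor* $u$ of $v$ is obtained by choosing a uniform $r$-subset of positions and replacing each triangle there by a uniform one of its sides. Let $\pi_{vu}$ be the corresponding restriction of labels. Three properties hold.

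- Every fiber of $\pi_{vu}$ has size $8^r$.
- Two distinct labels of $v$ have the same image with probability at most $r/T$, because a position where they differ must be chosen.
- If the graph is far, any labeling of all $v$ and all $u$ agrees under $\pi_{vu}$ with probability at most $c_0^r$, for an absolute constant $c_0<1$.

For the last property, the triangle-versus-side game has value at most $1-\gamma/54$ by Lemma B.1(1). Conditioning on the chosen positions and on the other triangles gives a strategy for its $r$-fold repetition.

Call a family $(f_{v\alpha})$ in a Hilbert space *consistent* if
$$f_{u\beta}:=\sum_{\alpha:\,\pi_{vu}(\alpha)=\beta}f_{v\alpha}$$
is the same for all neighbors $v$ of $u$.

Let $Q=Q_0^{\otimes T}$. It is the Gram matrix of the tensor products of the vectors $\psi_{\Delta\alpha}$, and these form a consistent family. Hence **$Q\succeq0$, and every vector in its range is consistent.** Also $Q(v\alpha,v\alpha')=1\{\alpha=\alpha'\}/|A|$, so $\operatorname{tr}Q=|V|$.

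If the graph is 3-colorable, use an independent random connection in each of the $T$ positions. This gives random labels $(\alpha_v)$ whose indicator vector has second-moment matrix $Q$.

### B.2 Two Analytic Lemmas

For a consistent family, write $N_v^2=\sum_\alpha\|f_{v\alpha}\|^2$ and $\mu_v=\max_\alpha\|f_{v\alpha}\|$.

**Lemma B.2.** For every $\theta\in(0,1)$ there are $r$ and $T$ such that, for every far graph and every consistent family,
$$\operatorname{avg}_v\mu_v\le4\theta\,(\operatorname{avg}_vN_v^2)^{1/2}. \tag{3}$$

*Proof.* Choose $r$ with $c_0^r<\theta^6/16$. Let $J=16\cdot64^r/\theta^4$, and choose $T\ge2rJ^2$. Suppose (3) fails, and normalize so that $\operatorname{avg}_vN_v^2=1$.

Call $v$ *good* if $\mu_v\ge\theta$ and $N_v\le1/\theta$. Since $\mu_v\le N_v$,
$$4\theta<\operatorname{avg}_v\mu_v\le\theta+\theta\operatorname{avg}_vN_v^2+\Pr(v\text{ is good})/\theta .$$
So at least a $2\theta^2$ fraction of the $v$ are good.

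A good $v$ has at most $J$ labels with $\|f_{v\alpha}\|\ge\theta/(4\cdot8^r)$. Call these labels *large*. With probability at least $1/2$ over $u$, the map $\pi_{vu}$ is injective on them, and we then call $(v,u)$ *clean*. A random pair is clean with probability at least $\theta^2$.

Let $\alpha_v$ attain $\mu_v$, and let $\mathcal L_u=\{\beta:\|f_{u\beta}\|\ge\theta/2\}$. For a clean pair, each fiber contains at most one large label, and its other labels contribute norm at most $\theta/4$ in total. Hence $\pi_{vu}(\alpha_v)\in\mathcal L_u$. Moreover, each member of $\mathcal L_u$ has a preimage of norm at least $\theta/4$, so $|\mathcal L_u|\le16/\theta^4$.

Label $v$ by $\alpha_v$, and label $u$ by a uniform member of $\mathcal L_u$, or arbitrarily if this set is empty. The expected agreement is at least $\theta^6/16>c_0^r$, a contradiction. ∎

**Lemma B.3.** For every $\eta>0$ there is an integer $k\ge2$ with the following property. Let $S$ be a finite sum of $k$-wise independent mean-zero variables, each bounded by $\mu$ in absolute value, and let $N^2=\mathbb ES^2$. Then every event $\mathcal A$ of probability $q$ satisfies
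$$\mathbb E[S1_{\mathcal A}]\le N\,(G(q)+\eta)+k\mu .$$

*Proof.* Otherwise there is a counterexample $S_k$ for each $k$, and we may scale it to have $N=1$. Since $\mathbb E[S_k1_{\mathcal A}]\le1$, its bound $\mu$ is below $1/k$.

The first $k$ moments of $S_k$ equal those of a sum of independent variables with the same marginals. The $j$th cumulant of that sum is $O_j(\mu^{j-2})$ for $j\ge3$. Thus all moments of $S_k$ converge to the standard normal moments, and $S_k$ converges in distribution to the standard normal law.

The second moments are bounded, so the quantile functions converge in $L^1(0,1)$. Finally, $\mathbb E[S_k1_{\mathcal A}]$ is at most the integral of the quantile function over $(1-q,1)$. This integral is $G(q)+o(1)$ uniformly in $q$, a contradiction. ∎

### B.3 The Reduction

Write $p=s_0/s$ with positive integers $s_0$ and $s$. Fix a small $\eta$ with $1/\eta$ an integer. Take $k$ from Lemma B.3, and then $r$ and $T$ from Lemma B.2 with $4\theta=\eta/(ks)$. These are all constants. Let $m=2|V|/\eta^4$.

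Let $\Omega$ be a multiset of strings $\omega\in\mathbb Z_s^{A\times[m]}$ such that a uniform member has uniform, $k$-wise independent coordinates. One can be listed in polynomial time. To do so, identify $\mathbb Z_s$ as a set with a product of prime fields. For each factor, evaluate a random polynomial of degree less than $k$ over a large enough extension field, and take traces.

**The units** are the pairs $(v,\omega)\in V\times\Omega$, so $n=|V||\Omega|$. Let $S_0\subset\mathbb Z_s$ have $s_0$ elements, and put
$$\chi(c)=\frac{1\{c\in S_0\}-p}{\sqrt{p(1-p)}} .$$
For $j\in[m]$ and $c\in\mathbb Z_s$, define $U_{jc}:\mathbb R^{V\times A}\to\mathbb R^n$ and the matrix $C$ by
$$(U_{jc}x)_{v\omega}=\sum_\alpha x_{v\alpha}\,\chi(\omega_{\alpha j}+c),\qquad C=\operatorname{avg}_{j,c}\,U_{jc}QU_{jc}^\top .$$
The matrix $C$ is rational and positive semidefinite, and its diagonal entries equal one.

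Pairwise independence gives $U_{jc}^\top U_{j'c}=|\Omega|\,1\{j=j'\}I$. This orthogonality implies $n\ge m$ and
$$\|C\|\le|\Omega|\,\|Q\|/m\le n/m .$$
Put $D=\eta^4|\Omega|=2n/m$. Then $\|C\|+\eta^4\le D$.

Every $w'$ in the range of $C$ has the form
$$w'_{v\omega}=\sum_{\alpha,j}f_{v\alpha j}(\omega_{\alpha j}), \tag{4}$$
where each $f_{v\alpha j}:\mathbb Z_s\to\mathbb R$ has mean zero and the family $f_{v\alpha}=(f_{v\alpha j})_{j\in[m]}$ is consistent in $L^2(\mathbb Z_s)^m$. Indeed, this holds for $U_{jc}x$ with $x$ in the range of $Q$, and it is preserved by sums. We use the uniform probability measure on $\mathbb Z_s$. By pairwise independence, $f$ is a linear function of $w'$, and $N_v^2=\operatorname{avg}_\omega(w'_{v\omega})^2$.

**The covariates.** The matrix $(C+\eta^4I)^{-1}-I/D$ is rational and positive semidefinite. We can write it as $X_0X_0^\top$ with rational $X_0$ in polynomial time. To do so, take an $LDL^\top$ factorization and write each pivot $x/y$ as $xy/y^2$. The binary expansion of $xy$ expresses it as a sum of polynomially many squares.

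Set $X=\eta^2X_0$ and $\phi=1/(|\Omega|+1)$. Every row of $X$ has norm at most one, and
$$K=\phi D\,(C+\eta^4I)^{-1},\qquad\lambda^*=\frac{\phi D}{(1+\eta^4)\,p(1-p)}. \tag{5}$$

### B.4 Three-Colorable Graphs

Draw the random labels $(\alpha_v)$ of Section B.1. Independently draw uniform $j\in[m]$ and $c\in\mathbb Z_s$, and set
$$z_{v\omega}=1\{\omega_{\alpha_vj}+c\in S_0\}.$$
The design is feasible because $c$ is uniform. The standardized assignment vector is $U_{jc}$ applied to the indicator vector of the labels, so its covariance is $C$. By (5), the HT weights satisfy
$$\operatorname{Cov}(w)=\frac{C}{p(1-p)}\preceq(1+\eta^4)\lambda^*K^{-1}.$$
Proposition 3.2 gives $R\le(1+\eta^4)\lambda^*$.

### B.5 Far Graphs

Let $\mathcal E$ be unbiased, and put $\bar R=R(\mathcal E)/(\phi D)$. We show that
$$\bar R\ge G(p)^{-2}-O(\sqrt\eta), \tag{6}$$
where implied constants depend only on $p$. We may assume $\bar R\le G(p)^{-2}$.

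Let $P$ be the orthogonal projection onto the kernel of $C$. Consider the prior
$$b\sim N\big(0,(I+\eta^{-2}P)/n\big),\qquad a_{v\omega}=b_{v\omega}+\zeta_v,$$
where the $\zeta_v$ are $N(0,1/(\eta^2n|\Omega|))$, independent of each other and of $b$. By (5),
$$\phi D\,\mathbb E\,b^\top K^{-1}b\le1+\eta^4+\eta^2,\qquad D\,\mathbb E\|a-b\|^2=\eta^2 .$$
So (1) gives $\phi D\,\mathbb EL\le1+O(\eta)$.

The error of a linear experiment under this prior is
$$n(\hat\tau-\tau)=w^\top b+|\Omega|\sum_v\zeta_v(\bar w_v-1),\qquad\bar w_v=\operatorname{avg}_\omega w_{v\omega}z_{v\omega}.$$
Corollary A.2 therefore gives a linear experiment with
$$\mathbb E\left[\frac{\|w\|^2}{n}+\frac{\|Pw\|^2}{\eta^2n}+\frac{\operatorname{avg}_v(\bar w_v-1)^2}{\eta^2}\right]\le\bar R+O(\eta). \tag{7}$$

Write $w'=w-Pw$ in the form (4), and let $q_v=\operatorname{avg}_\omega z_{v\omega}$. Fix a realization of $(z,w)$ and a block $v$. Apply Lemma B.3 over uniform $\omega$ to the event $z_{v\omega}=1$. The summands in (4) are bounded by $\sqrt s\,\mu_v\le s\mu_v$. We obtain
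$$1\le N_vG(q_v)+e_v, \tag{8}$$
where
$$e_v=|\bar w_v-1|+\operatorname{avg}_\omega|(Pw)_{v\omega}|+\eta N_v+ks\,\mu_v .$$

From now on, expectations also average over uniform $v$. By (7), $\mathbb EN_v^2\le\bar R+O(\eta)$, and the first three terms of $e_v$ have expectation $O(\eta)$. The fourth has expectation $O(\eta)$ by (3) and the choice of $\theta$. This is the only step that uses farness of the graph.

Feasibility gives $\mathbb Eq_v=p$, so $\mathbb EG(q_v)\le G(p)$ by concavity. Take square roots in (8), then expectations, and apply Cauchy–Schwarz:
$$1-O(\sqrt\eta)\le\mathbb E\sqrt{N_vG(q_v)}\le(\mathbb EN_v^2)^{1/4}\,G(p)^{1/2}.$$
This proves (6). By (5), $R(\mathcal E)\ge(\kappa(p)-O(\sqrt\eta))\lambda^*$.

**Proof of Theorem 4.1.** For small enough $\eta$, Sections B.4 and B.5 give the two cases. Since $\lambda^*$ is computable in polynomial time, the hardness of approximation follows.

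Suppose now that a sampler as in the last statement exists. Run it on the constructed instance, and compute the family $f$ of $w-Pw$. For a far graph, (3) always holds.

For a 3-colorable graph, the sampled experiment has $R\le(\kappa(p)-\epsilon)(1+\eta^4)\lambda^*$. Being linear, it satisfies (7) itself. Let $\mathcal B$ be the event
$$\operatorname{avg}_v\mu_v>8\theta(\operatorname{avg}_vN_v^2)^{1/2}.$$
If $\Pr(\mathcal B)\le\theta^2$, then Cauchy–Schwarz gives $\mathbb E\mu_v\le9\theta(\mathbb EN_v^2)^{1/2}$. The argument above then yields (6), which is a contradiction for small $\eta$.

So $\mathcal B$ has probability greater than the constant $\theta^2$. The factor-two margin lets us distinguish $\mathcal B$ from (3) in polynomial time. Truncating the running time and repeating gives NP = RP. ∎

## C Missing Proofs in Section 5

**Proof of Theorem 5.1.** Both branches of step 3 treat unit $i$ with probability $p_i$. We have $\mathbb Ew_i=0$ and
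$$\mathbb E[w_iz_i]=\rho_i\sigma_iG(p_i)=\min\{1,\sigma_iG(p_i)\}.$$
This equals one when $\sigma_i^2\ge\kappa/\nu_i$, since $\kappa/\nu_i\ge G(p_i)^{-2}$.

For the variance, let $g_i=w_i/\sigma_i$, and let $\Psi$ be the covariance matrix of $g$. Put $r=\operatorname{res}(a,b;y)$ and $Z_i=g_i(Y_i-y_i)$. Then
$$n\hat\tau=w^\top y+\sum_i\sigma_iZ_i,\qquad\sum_i\mathbb EZ_i^2\le r^2 .$$

The conditional mean $\mathbb E[Z_i\mid w]$ depends only on $g_i$. Expanding it in the orthonormal Hermite polynomials $\mathsf h_k$ gives
$$Z_i=\sum_{k\ge0}c_{ik}\mathsf h_k(g_i)+\zeta_i .$$
Given $w$, the $\zeta_i$ are independent with mean zero. Write $c_k=(c_{ik})_{i\in[n]}$. Parseval's identity gives
$$\sum_{k\ge0}\|c_k\|^2+\sum_i\mathbb E\zeta_i^2\le r^2 .$$

Since $\mathbb E[\mathsf h_k(g_i)\mathsf h_l(g_j)]=1\{k=l\}\Psi_{ij}^k$, we have
$$n^2\operatorname{Var}(\hat\tau)=(y+c_1)^\top\Sigma(y+c_1)+\sum_{k\ge2}c_k^\top\big(\Sigma\circ\Psi^{\circ(k-1)}\big)c_k+\sum_i\sigma_i^2\,\mathbb E\zeta_i^2 .$$
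By the Schur product theorem, $(\|\Sigma\|I-\Sigma)\circ\Psi^{\circ(k-1)}\succeq0$. As $\Psi$ has unit diagonal, this says that $\Sigma\circ\Psi^{\circ(k-1)}\preceq\|\Sigma\|I$. Also $\sigma_i^2\le\|\Sigma\|$. Therefore
$$n^2\operatorname{Var}(\hat\tau)\le(y+c_1)^\top\Sigma(y+c_1)+\|\Sigma\|\,(r^2-\|c_1\|^2). \tag{9}$$

Let $e$ be a unit top eigenvector of $\Sigma$. The line $c_1+te$ meets the sphere of radius $r$ at parameters $t_-\le0\le t_+$. Choose a random $t\in\{t_-,t_+\}$ with mean zero, and let $\delta=c_1+te$. Then $\|\delta\|=r$ and $\mathbb Et^2=r^2-\|c_1\|^2$. The right side of (9) equals $\mathbb E(y+\delta)^\top\Sigma(y+\delta)$, which proves (2). ∎

## D Statistical Characterizations of the Gaussian Experiment

Apply (2) with $\Sigma=cK^{-1}$ and $y=X\beta$, where $\beta$ attains $L(a,b)$. For every $\delta$ allowed in (2),
$$(y+\delta)^\top K^{-1}(y+\delta)=L(y+\delta,y+\delta)\le\frac{\|\delta\|^2}{\phi}+\frac{\|\beta\|^2}{1-\phi}\le L(a,b).$$
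Thus, for every $c>0$, the experiment $\mathrm{Gauss}(cK^{-1})$ satisfies
$$n^2\operatorname{Var}(\hat\tau)\le c\,L(a,b), \tag{10}$$
with equality when $a=b$.

**Proof of Theorem 4.2.** For $\Sigma=\kappa\lambda^*K^{-1}$ we have $\Sigma_{ii}\ge\kappa/\nu_i$. The experiment is unbiased by Theorem 5.1, and (10) gives $R=\kappa\lambda^*$.

For the lower bound, take an unbiased experiment with finite risk $R$. Apply Corollary A.2 with $a=b=ge_i$, where $g$ is standard normal. For every $\epsilon>0$, it gives an unbiased linear experiment with
$$\mathbb Ew_i^2\le R\,(K^{-1})_{ii}+\epsilon .$$
On the other hand, $1=\operatorname{Cov}(w_i,z_i)^2\le\nu_i\,\mathbb Ew_i^2$. Hence $R\ge\lambda_i$ for every $i$.

To sample, take $w=\sqrt{\kappa\lambda^*}\,K^{-1}B^\top g$ with $g\sim N(0,I_{n+d})$. If $d\le n$, the formula $K^{-1}=(I-H)/\phi$ gives $\lambda^*$ and $w$ in $O(nd^2)$ operations. Otherwise, forming and inverting $K$ takes $O(n^2d)$ operations. ∎

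**Proof of Theorem 4.3.** For the upper bound, let $J=\{i:\lambda_i>\Lambda\}$. The definition of $\Lambda$ gives $\phi|J|\le\Lambda$. By Theorem 5.1, $\mathbb E[w_iz_i]$ equals one outside $J$ and lies in $[0,1]$ on $J$. For every $y$, we have $\|a-b\|\le2\operatorname{res}(a,b;y)$. Hence
$$n^2(\mathbb E\hat\tau-\tau)^2\le|J|\,\|a-b\|^2\le4|J|\phi\,L(a,b)\le4\Lambda L(a,b).$$
Adding (10) gives $R\le(\kappa+4)\Lambda$.

For the lower bound, let $k$ attain $\Lambda$, and now let $J$ consist of the $k$ units with the largest $\lambda_i$. Set the outcomes to zero outside $J$. For $i\in J$, let
$$a_i=y_i+(1-p_i)\zeta,\qquad b_i=y_i-p_i\zeta,$$
where $y_i\sim N(0,\lambda_i\nu_i/k)$ and $\zeta\sim N(0,\phi/k)$ are all independent. Each term on the right of (1) has second moment at most one, so $\mathbb EL\le4$.

For any linear experiment, put $h_i=\mathbb E[w_i(z_i-p_i)]$ and $\bar h=\operatorname{avg}_{i\in J}h_i$. Then $h_i^2\le\nu_i\mathbb Ew_i^2$. The error under this prior is at least
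$$\operatorname{avg}_{i\in J}\lambda_i\nu_i\mathbb Ew_i^2+\phi k(1-\bar h)^2\ge\Lambda\big(\bar h^2+(1-\bar h)^2\big)\ge\Lambda/2 .$$
Corollary A.2 gives $4R\ge\Lambda/2$ for every experiment. ∎

**Proof of Theorem 4.4.** The set $\mathcal M_r$ is a linear image of a compact convex set of joint second-moment matrices, so it is compact and convex. Let $e$ be a unit top eigenvector of $\Sigma$. Taking $\delta=\pm re$ with an independent fair sign shows that $F_r(\Sigma)\ge r^2\|\Sigma\|$. In particular, the minimizer $\Sigma^*$ exists.

The experiment $\mathrm{Gauss}(\kappa\Sigma^*)$ is unbiased by Theorem 5.1. Given an allowed random triple $(a,b,y)$, choose a measurable maximizer $\delta$ in (2). The second-moment matrix of $y+\delta$ lies in $\mathcal M_r$, which proves the upper bound.

For the lower bound, let $\mathcal E$ be unbiased with finite $R_{\mathcal M,r}(\mathcal E)$. Fix $0<r'<r$ and $M\in\mathcal M_{r'}$. Realize $M$ by a centered, jointly Gaussian pair $(y,\delta)$. For small $\epsilon>0$, the prior
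$$(a,b)=(y+\delta,\,y+\delta)+\epsilon g,\qquad g\sim N(0,I_{2n})\text{ independent of }(y,\delta),$$
is allowed and has positive definite covariance. Lemma A.1 gives an unbiased linear experiment with $\langle M,\operatorname{Cov}(w)\rangle\le R_{\mathcal M,r}(\mathcal E)$. As in the proof of Theorem 4.2, $\operatorname{Cov}(w)\in\mathcal C$.

Since $\mathcal M_{r'}$ is compact and convex, the minimax theorem yields
$$\inf_{\Sigma\in\mathcal C}F_{r'}(\Sigma)\le R_{\mathcal M,r}(\mathcal E).$$
Finally, Minkowski's inequality and $F_{r'}(\Sigma)\ge r'^2\|\Sigma\|$ give
$$\sqrt{F_r(\Sigma)}\le\sqrt{F_{r'}(\Sigma)}+(r-r')\sqrt{\|\Sigma\|}\le\frac r{r'}\sqrt{F_{r'}(\Sigma)} .$$
Letting $r'\to r$ completes the proof. ∎
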